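# Fourier Phase Retrieval Under a Convolutional Generative Prior: Recovery Above a Square-Root Threshold and a Low-Degree Barrier Below It

Claude

*Autonomous unpublished manuscript*

## Abstract

In crystallographic phase retrieval, a periodic signal must be recovered from Fourier magnitudes, without masks or oversampling. Random fully connected generators are known to permit efficient phase retrieval from a nearly optimal number of *Gaussian* measurements. We ask what remains of this for Fourier measurements and a convolutional generator, whose range is invariant under translations. The latent code is a Gaussian array with $c$ channels on a grid of $N$ sites, so its dimension is $k=cN$. We find a transition at $c\approx\sqrt N$.

Consider a ReLU network of fixed depth with Gaussian weights, hidden widths proportional to $c\le\operatorname{poly}(N)$, and an expansive linear output layer. If $c\ge\sqrt N\operatorname{polylog}N$, then with high probability a polynomial-time algorithm recovers the signal exactly, up to translation, from $O(k)$ Fourier magnitudes. Recovery with vanishing relative error persists under Gaussian noise in the last hidden layer, and for arbitrary hidden weights that satisfy a Lipschitz and a skewness bound. Exhaustive search attains vanishing error already for $c\ge\operatorname{polylog}N$.

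In contrast, let $c\le N^{1/2-\epsilon}$, and let the noise be at least $N^{-\gamma}$ times the Lipschitz constant, where $\gamma>0$ is small. Then for *every* Lipschitz convolutional generator with a bounded receptive field, polynomials of degree up to $N^\gamma$ in all the Fourier intensities fail to estimate the translation-invariant phase information. Thus, for low-degree methods, translation invariance restores the computational gap that generative priors were introduced to remove.

## 1 Introduction

Let $y_0$ be a real signal on a periodic grid with $n$ pixels, and suppose that we observe $b(\xi)=|\hat y_0(\xi)|$ on a set $\Omega$ of $m$ frequencies. This is the phase problem of X-ray crystallography. Our prior is that $y_0$ is, or is close to, the output $G(x_0)$ of a known network $G:\mathbb R^k\to\mathbb R^n$. Translations do not change $b$, so the task is

$$\text{find } y_0 \text{ up to translation, given } G \text{ and } (|\hat y_0(\xi)|)_{\xi\in\Omega}.$$

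Hand, Leong and Voroninski [9] proposed generative priors as a way around the quadratic sample complexity of efficient sparse phase retrieval. Their theory treats Gaussian measurements and fully connected networks. However, they name Fourier measurements as the real objective, and their experiments on faces use a convolutional network.

Together these two features create a new difficulty. A fully connected random generator has a preferred origin, and a dense Gaussian output layer simply turns the Fourier transform into a Gaussian measurement matrix (cf. [14]). A fully convolutional generator has no preferred site, and its number of weights need not grow with the grid.

**Our contribution.** We determine when the advantage of a generative prior survives in this setting, with an algorithm on one side and a low-degree lower bound on the other.

Let $\Gamma=(\mathbb Z/L\mathbb Z)^\nu$ and $N=L^\nu$. The latent code $x_0:\Gamma\to\mathbb R^c$ has i.i.d. $\mathcal N(0,1)$ entries, so $k=cN$. The generator is $G=V\circ H$. Its hidden part $H$ produces an array $\Gamma\to\mathbb R^C$ and is *$\rho$-local*, meaning that for a single function $\Phi$,

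$$H(x)(t)=\Phi\big((x(t+t'))_{\|t'\|_\infty\le\rho}\big).$$

The main example is a ReLU network with channel counts $c=c_0,c_1,\dots,c_d=C$:

$$h^1(t)=\sum_{\|t'\|_\infty\le\rho_0}W_{1,t'}\,x(t+t'),\qquad h^{i}(t)=\sum_{\|t'\|_\infty\le\rho_0}W_{i,t'}\operatorname{relu}\big(h^{i-1}(t+t')\big),\qquad H(x)=\operatorname{relu}(h^d).\tag{1}$$

The output layer is a transposed convolution with stride $s$ and real filters $V_1,\dots,V_C$:

$$(Va)(p)=\sum_{j=1}^C\sum_{t\in\Gamma}a_j(t)V_j(p-st),\qquad p\in(\mathbb Z/sL\mathbb Z)^\nu.$$

Thus $n=s^\nu N$. All upsampling occurs in the last layer, as in sub-pixel networks [24]. To allow representation error, we set

$$a=H(x_0)+\sigma\zeta,\qquad y_0=Va,\tag{2}$$

where $\zeta$ is an independent standard Gaussian array. For $\sigma=0$ we have $y_0=G(x_0)$.

**Theorem 1 (Informal).** *Let the network (1) have fixed depth, Gaussian weights, and widths proportional to $c\le\operatorname{poly}(N)$. Let $V$ be Gaussian and sufficiently expansive, and let $\sigma\le1$. With high probability, $m=O(k)$ prescribed Fourier magnitudes suffice for the following.*

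1. *If $c\ge\sqrt N\operatorname{polylog}N$, a polynomial-time algorithm recovers $y_0$ up to translation with vanishing relative error. If $\sigma=0$, recovery is exact.*
2. *If $c\ge\operatorname{polylog}N$, exhaustive search attains vanishing relative error.*

*Conversely, let $H$ be any local $\Lambda$-Lipschitz map, let $c\le N^{1/2-\epsilon}$, and let $\sigma\ge\Lambda N^{-\gamma}$ for a small $\gamma>0$. Then polynomials of degree at most $N^\gamma$ in the intensities have vanishing advantage over the zero estimator for every primitive phase invariant of bounded order.*

For Gaussian networks with, say, $\sigma=1/\log N$, all three statements concern the same model. The shape of the latent code therefore matters, and not only its dimension.

The lower bound is unconditional for polynomial estimators. As usual [22], it is only evidence of hardness for general algorithms. Our guarantees are for a random latent code, and we do not treat detector noise.

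**Generative priors in phase retrieval.** For Gaussian measurements, the landscape result of [9] was extended to a convergence theorem in [10], and the width assumptions were relaxed in [8, 7]. Ma, Ayaz and Karaman [17] analyze two-layer convolutional generators under partial linear measurements.

For Fourier magnitudes, the closest result is that of Bendory, Dym, Edidin and Suresh [4]. They prove uniqueness from the power spectrum when $n\ge4k$ and the last layer is a generic dense matrix. That result provides no efficient algorithm, and a generic dense layer destroys translation invariance. We know of no published polynomial-time guarantee or computational lower bound for Fourier phase retrieval under a fully convolutional prior.

**Sparse and crystallographic phase retrieval.** With oversampled Fourier data, random signals of sparsity $n^{1/2-\epsilon}$ can be recovered efficiently [13]. Uniqueness and stability in the periodic sparse problem are studied in [5, 27]. Direct methods in crystallography [11], and a recent learned method [16], work with products of Fourier coefficients whose frequencies sum to zero. These *phase invariants* are the targets in our lower bound.

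**Related work.** Our first step uses PhaseLift [6] before exploiting the prior, as in the two-stage scheme of [2]. It leaves a multichannel blind deconvolution problem. For independent Bernoulli–Gaussian channels and a filter of length $N$, the guarantees in [26, 23, 20] use about $N$, $N^{4.5}$ and $N^5$ channels, under differing assumptions on the filter. We need about $\sqrt N$ skewed channels, and we do not assume that they are independent.

Our spectral step follows the idea of contracting two copies of a third-order tensor [12, 18]. The concentration argument iterates a Gaussian inequality, in the spirit of [1, 21]. Synchronization combines Kazhdan's averaging argument [15] with frequency marching [3]. The final linear program is related to that of [26]. The lower bound starts from the cumulant method of Schramm and Wein [22].

### 1.1 Notation

For $t,\omega\in\Gamma$, let $\chi_t(\omega)=e^{2\pi i\,t\cdot\omega/L}$ and $\hat a(\omega)=N^{-1/2}\sum_ta(t)\overline{\chi_t(\omega)}$. On the pixel grid, set

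$$\hat y(\xi)=N^{-1/2}\sum_py(p)e^{-2\pi i\,\xi\cdot p/(sL)},\qquad A_j(\xi)=\sum_pV_j(p)e^{-2\pi i\,\xi\cdot p/(sL)}.$$

Let $\mathbb T$ be the group of functions $z:\Gamma\to\mathbb C$ with $|z|=1$, $z(-\omega)=\overline{z(\omega)}$ and $z(0)=1$. It acts orthogonally on real arrays by $\widehat{z\cdot a}=z\hat a$. In particular, $\overline{\chi_\tau}\cdot a=a(\cdot-\tau)$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|w\|_*=N^{-1/2}\|w\|$ for $w\in\mathbb C^\Gamma$. We write $\operatorname{avg}$ for an average over the indicated indices, and $\operatorname{cum}$ for a joint cumulant. Let $\operatorname{ph}(w)=w/|w|$ entrywise, with $\operatorname{ph}(0)=1$.

Put $\lambda=\log N$. The letter $K$ denotes constants that depend only on the parameters declared fixed, and may change between occurrences. We always take $N$ large in terms of those parameters. "With high probability" means with probability at least $1-KN^{-10}$.

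We write $X\prec Y$ if $(\mathbb E|X|^p)^{1/p}\le(p\lambda)^KY$ for all $p\ge2$. This relation is preserved by sums, by products of boundedly many factors, and by maxima over $N^K$ variables. It implies that $|X|\le\lambda^KY$ with high probability.

## 2 Algorithm

The output layer gives the identity

$$\hat y_0(\xi)=A(\xi)^\top\hat a(\xi\bmod L).\tag{3}$$

Each residue class $\omega$ thus poses a phase retrieval problem in dimension $C$. Solving these problems yields $Z=z\cdot a$ for an unknown $z\in\mathbb T$. The magnitudes alone say nothing about $z$. For a linear $H$ neither does the prior, because a stationary Gaussian array is $\mathbb T$-invariant. We must use the nonlinearity.

Define

$$\beta(t,t')=\sum_{j=1}^C\operatorname{cum}\big(a_j(t),a_j(t'),a_j(0)\big),\qquad B(\omega,\omega')=\sum_{t,t'}\beta(t,t')\overline{\chi_t(\omega)\chi_{t'}(\omega')}.$$

These depend only on $H$, and $\beta$ vanishes unless $\|t\|_\infty,\|t'\|_\infty\le4\rho$. Let $u_j(\omega)=\hat a_j(\omega)\mathbb 1_{\omega\ne0}$, and set

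$$R_{jl}(\omega)=\mathbb E\,\overline{u_j(\omega)}u_l(\omega),\qquad P_{jl}(\omega)=\overline{u_j(\omega)}u_l(\omega)-R_{jl}(\omega).$$

For $\delta\in\Gamma\setminus\{0\}$, define $N\times N$ matrices

$$M_\delta(\omega,\omega')=\sum_{j,l}u_j(\omega)u_j(\omega')\,P_{jl}(\omega+\omega')\,\overline{u_l(\omega+\delta)u_l(\omega'-\delta)},$$

$$\widetilde M_\delta[a](\omega,\omega')=\frac{M_\delta(\omega,\omega')}{B(\omega,\omega')\overline{B(\omega+\delta,\omega'-\delta)}}.$$

The matrix $\widetilde M_\delta[Z]$ is computed in the same way from $Z$, with $R$ and $B$ unchanged. We will show that it is nearly of rank one, with left singular vector proportional to

$$v_\delta(\omega)=z(\omega)\overline{z(\omega+\delta)}.$$

We also need a score. For a real array $X$, let $[X]$ be obtained by subtracting the spatial mean of each channel and then clipping all entries to $[-\lambda,\lambda]$. Put

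$$J(X)=\frac1{NC^2}\sum_{t,t'}\beta(t,t')\sum_{j,\tau}[X]_j(\tau+t)\,[X]_j(\tau+t')\,[X]_j(\tau).$$

Finally, write $\partial\psi(\delta,\delta')=\psi(\delta)\psi(\delta')/\psi(\delta+\delta')$.

**Algorithm 1** (Convolutional phase retrieval)

*Require:* the magnitudes $b$, the filters $V_j$, the noise level $\sigma$, and the moments $R,\beta$.

1. **Lift.** For one $\omega$ in each pair $\pm\omega$, minimize $\operatorname{tr}X$ over $X\succeq0$, subject to $A(\xi)^\top X\overline{A(\xi)}=b(\xi)^2$ for all $\xi\in\Omega$ with $\xi\equiv\omega$. Factor $X=\hat Z(\omega)\hat Z(\omega)^*$ and set $\hat Z(-\omega)=\overline{\hat Z(\omega)}$. Use a real factor if $2\omega=0$, and take $\sum_j\hat Z_j(0)\ge0$.

2. **Estimate phase differences.** For $\delta\ne0$, let $\tilde v_\delta$ be the entrywise phase of a leading left singular vector of $\widetilde M_\delta[Z]$. Set $\tilde v_0=1$.

3. **Synchronize.** Compute
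$$Q(\delta,\delta')=\operatorname{ph}\Big(\operatorname{avg}_\omega\tilde v_\delta(\omega)\tilde v_{\delta'}(\omega+\delta)\overline{\tilde v_{\delta+\delta'}(\omega)}\Big),$$
$$Q'(\delta,\delta')=Q(\delta,\delta')\exp\Big(-i\operatorname{avg}_{\delta''}\operatorname{Arg}\frac{Q(\delta,\delta')Q(\delta+\delta',\delta'')}{Q(\delta',\delta'')Q(\delta,\delta'+\delta'')}\Big).$$
Solve $\partial\psi=Q'$ as in Lemma 1. Let $w$ be a leading left singular vector of the matrix whose $(\omega,\omega+\delta)$ entry is $\tilde v_\delta(\omega)\overline{\psi(\delta)}$. Scale it so that $\|w\|_*=1$ and $\operatorname{avg}_\omega w(\omega)w(-\omega)\ge0$. Let $z_\pm$ be the points of $\mathbb T$ nearest to $\pm w$.

4. **Choose the sign.** Let $\tilde a$ be whichever of $\overline{z_\pm}\cdot Z$ has the larger score $J$.

5. **Refine.** If $\sigma>0$, return $V\tilde a$. If $\sigma=0$, return $V(\ell*\tilde a)$, where $\ell\in\mathbb R^\Gamma$ solves the following linear program, with convolution acting on each channel:
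$$\max\ \ell(0)\quad\text{subject to}\quad\sum_t\ell(t)=1,\quad\ell*\tilde a\ge0.\tag{4}$$

By *exhaustive search* we mean the following variant. After Step 1, maximize $J(w\cdot Z)$ over a $1/k$-net of $\mathbb T$ in the supremum norm. Set $\tilde a=w\cdot Z$ and return $V\tilde a$.

**Remark.** We follow the usual convention that semidefinite programs, linear programs and singular vectors are computed exactly in polynomial time. The moments $R$ and $\beta$ do not depend on the unknown signal. Sampling the generator gives them to any inverse-polynomial accuracy in polynomial time. This suffices, since high enough accuracy changes $\widetilde M_\delta$ and $J$ by less than $1/N$.

## 3 Main Theoretical Analysis

Call $\Omega$ *$m_0$-admissible* if it lies in the box $[sL/8,3sL/8]^\nu$ and contains exactly $m_0$ frequencies from each residue class modulo $L$. Such sets exist whenever $\lfloor s/4\rfloor^\nu\ge m_0$, and they have $m=m_0N$ elements. Put

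$$\epsilon_{\rm alg}=\frac{\sqrt N}c+\frac1{\sqrt N},\qquad\epsilon_{\rm search}=\frac1{c^{1/4}}+\frac1{\sqrt N}.$$

**Theorem 2.** *Fix $\nu,d\ge1$, $\rho_0\ge0$ and $\alpha\ge1$. There are constants $K_0>4K_1>0$ and an integer $K_2$ for which the following holds. Assume that:*

- *$H$ is given by (1), with $c\le c_i\le\alpha c$ and $c\le N^\alpha$;*
- *the entries of $W_{i,t'}$ are $\mathcal N\big(0,1/((2\rho_0+1)^\nu c_{i-1})\big)$;*
- *each $V_j$ is supported on $\{0,\dots,2s-1\}^\nu$ with $\mathcal N(0,(2s)^{-\nu})$ entries, and $s^\nu\ge K_0c$;*
- *all weights are independent, $0\le\sigma\le1$, and $\Omega$ is a fixed $K_2C$-admissible set, so that $m\le K_2\alpha k$.*

*Then, with high probability over the weights, $x_0$ and $\zeta$:*

*(a) If $c\ge\sqrt N\log^{K_0}N$, the output $\tilde y$ of Algorithm 1 satisfies*
$$\min_{\tau\in\Gamma}\|\tilde y-y_0(\cdot-s\tau)\|\le(\log N)^{K_1}\epsilon_{\rm alg}\sqrt k.$$
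*If $\sigma=0$, the left side is zero.*

*(b) If $c\ge\log^{K_0}N$, exhaustive search satisfies the displayed inequality with $\epsilon_{\rm search}$ in place of $\epsilon_{\rm alg}$.*

The fluctuating part of $y_0$ has mean squared norm of order $k$, so both relative errors tend to zero. Apart from exactness, the theorem uses the weights only through two deterministic conditions.

**Skewed Lipschitz Condition.** The map $H$ satisfies the *SLC* with constants $(\rho,\Lambda,\kappa)$ if it is $\rho$-local, entrywise nonnegative, $\Lambda$-Lipschitz, and

$$\Big|\sum_{\|t\|_\infty,\|t'\|_\infty\le4\rho}\beta(t,t')e^{-i(\theta\cdot t+\theta'\cdot t')}\Big|\ge\kappa C\qquad\text{for all }\theta,\theta'\in\mathbb R^\nu.$$

For $\rho=0$, this says that the average third central moment of a channel is bounded away from zero. Biases, skip connections and dependence between channels are all allowed.

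**Aliased Lifting Property.** The pair $(V,\Omega)$ satisfies the *ALP* if $\|V\|\le3$ and, for every $\omega$ and every value of $\hat a(\omega)\in\mathbb C^C$ in (3), the program in Step 1 has the unique solution $\hat a(\omega)\hat a(\omega)^*$.

**Theorem 3.** *Fix $\nu,\rho,\Lambda,\alpha$ and $\kappa>0$. Suppose that $H$ satisfies the SLC, $(V,\Omega)$ satisfies the ALP, $c\le C\le\alpha c$, $c\le N^\alpha$ and $0\le\sigma\le1$. There are constants $K_0>4K_1>0$ such that, with high probability over $x_0$ and $\zeta$,*

$$\min_\tau\|\tilde a-a(\cdot-\tau)\|\le(\log N)^{K_1}\epsilon\sqrt k$$

*in each of the following cases:*

*(a) $c\ge\sqrt N\log^{K_0}N$, the array $\tilde a$ comes from Steps 1–4, and $\epsilon=\epsilon_{\rm alg}$;*

*(b) $c\ge\log^{K_0}N$, the array $\tilde a$ comes from exhaustive search, and $\epsilon=\epsilon_{\rm search}$.*

*The error of $V\tilde a$ is at most three times as large.*

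We turn to the lower bound. Call $\omega_1,\dots,\omega_q\in\Gamma$ *primitive* if they sum to zero and no nonempty proper subfamily does. For $q\ge3$ and unit vectors $w_i\in\mathbb C^C$, the corresponding *primitive phase invariant* is

$$Y=\prod_{i=1}^qY_i,\qquad Y_i=\Lambda^{-1}w_i^\top\widehat{H(x_0)}(\omega_i).$$

It is unchanged by translations. Taking $w_i$ proportional to $A(\xi_i)$, with $\xi_i\equiv\omega_i$, gives a normalized product of Fourier coefficients of $G(x_0)$.

**Theorem 4.** *Fix $\nu,\rho$, $q\ge3$ and $0<\epsilon\le1/4$. There are $\gamma>0$ and $K$ with the following property. Let $H$ be any $\rho$-local $\Lambda$-Lipschitz map, and let $C$, the stride and the filters be arbitrary. Suppose that*

$$c\le N^{1/2-\epsilon}\qquad\text{and}\qquad\sigma\ge\Lambda N^{-\gamma}.$$

*Then for every primitive phase invariant $Y$ of order $q$, and every complex polynomial $f$ of degree at most $N^\gamma$ in the $n$ intensities $|\hat y_0(\xi)|^2$,*

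$$\mathbb E|f-Y|^2\ge\mathbb E|Y|^2-KN^{-1/4}.$$

*If $H(x_0)$ and $-H(x_0)$ have the same law, the conclusion holds for all $c\le N^{1-\epsilon}$.*

The coefficients of $f$ may depend on the generator. The last assertion covers, for example, bias-free $\tanh$ networks. The asymmetry of ReLU resolves the sign ambiguity in [9]. Here it also permits recovery far below the barrier for sign-symmetric generators.

The bound is not vacuous. For distinct $\omega_i$, Lemma 4 and the moment–cumulant formula give $\mathbb E|Y|^2=\prod_i\mathbb E|Y_i|^2+O(N^{-1/2})$. For the networks of Theorem 2(b), Proposition 3 shows that this is bounded below for suitable coordinate vectors $w_i$.

### 3.1 Proof sketch for Theorems 2 and 4

- The mean of $M_\delta$ has size $C^2$. Two rounds of a Gaussian concentration inequality show that its fluctuation has size $C\sqrt N+C^{3/2}$, up to logarithms. The mean dominates once $C\gg\sqrt N$ (Proposition 1).
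- The vectors $v_\delta$ are then known up to scalars. Averaging removes these scalars without accumulating error (Lemma 1), and the score fixes the remaining sign (Lemma 2). This proves Theorem 3.
- Gaussian weights satisfy the ALP and the SLC (Propositions 2 and 3). The exact zeros of ReLU make (4) exact (Proposition 4). This proves Theorem 2.
- The correlation of a polynomial with $Y$ is bounded by a sum over graphs whose edges carry frequencies. Apart from boundedly many marked vertices, every vertex has degree at least three and contributes a factor $c/\sqrt N$. This proves Theorem 4.

## 4 Appendix

We use Gaussian concentration throughout: a $\Lambda$-Lipschitz real function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\Lambda^2)}$.

In Sections 4.1 and 4.2, the hypotheses of Theorem 3 are in force. The array $a$ is then stationary and is a $K$-Lipschitz function of $(x_0,\zeta)$. Hence

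$$u_j(\omega)\prec1,\qquad\|R(\omega)\|\le K,\qquad|\beta|\le KC,\qquad\kappa C\le|B|\le KC.\tag{5}$$

### 4.1 Full Proof of Theorem 3

*Proof.* By the ALP, Step 1 finds each $\hat a(\omega)$ up to a phase. We check that it chooses the right sign at $\omega=0$.

Let $\mu_j=\mathbb EH_j(x_0)(0)$ and $X_j=H_j(x_0)(0)-\mu_j$. Nonnegativity gives $\mathbb E|X_j|\le2\mu_j$. Therefore

$$\kappa C\le|B(0,0)|\le K\sum_j\mathbb E|X_j|^3\le K\sum_j\big(\mathbb E|X_j|\,\mathbb E|X_j|^5\big)^{1/2}\le K\Big(C\sum_j\mu_j\Big)^{1/2}.$$

So $\sum_j\hat a_j(0)$ has mean at least $C\sqrt N/K$, while its fluctuation is $\prec\sqrt C$. It is positive with high probability, and then $Z=z\cdot a$ with $z\in\mathbb T$.

(a) Replacing $a$ by $Z$ leaves $P_{jl}$ unchanged, and multiplies $M_\delta(\omega,\omega')$ by $v_\delta(\omega)v_{-\delta}(\omega')$. This identity is deterministic, so $z$ may depend on $a$. By Proposition 1, with high probability,

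$$\big\|\widetilde M_\delta[Z]-N^{-1}v_\delta v_{-\delta}^\top\big\|\le\epsilon':=\lambda^K\epsilon_{\rm alg}\qquad\text{for all }\delta\ne0.$$

The rank-one term has norm one, and $\epsilon'\to0$ if $K_0$ is large. Thus a leading unit left singular vector is within $K\epsilon'$ of a unimodular multiple of $v_\delta/\sqrt N$. Taking entrywise phases at most doubles the distance to a unimodular vector. So the hypothesis of Lemma 1 holds with error $K\epsilon'$.

It follows that the two candidates in Step 4 have the form $w\cdot a$, with $w$ within $K\epsilon'$ of $\overline{\chi_\tau}$ and of $-\overline{\chi_\tau}$ respectively, in the norm $\|\cdot\|_*$. Since $c^{-1/2}\le\epsilon_{\rm alg}$, Lemma 2 shows that their scores are $\pm C^{-2}\operatorname{avg}|B|^2+o(1)$. Step 4 therefore selects the first.

(b) Write $\tilde a=w\cdot a$. The net contains a point within $1/k$ of $\bar z$. Comparing its score with that of the maximizer, Lemma 2 and $|B|\ge\kappa C$ give

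$$1-\operatorname{avg}_{\omega,\omega'}\operatorname{Re}\,w(\omega)w(\omega')\overline{w(\omega+\omega')}\le\lambda^K\epsilon_{\rm search}^2.$$

Let $g(t)=\operatorname{avg}_\omega w(\omega)\chi_t(\omega)$. This is a real unit vector, and the average in the display equals $\sum_tg(t)^3\le\max_tg(t)$. If $\tau$ maximizes $g$, then

$$\|w-\overline{\chi_\tau}\|_*^2=2-2g(\tau)\le2\lambda^K\epsilon_{\rm search}^2.$$

In both cases, (5) gives

$$\|\tilde a-a(\cdot-\tau)\|^2=\sum_\omega\big|w(\omega)-\overline{\chi_\tau(\omega)}\big|^2\|u(\omega)\|^2\le\lambda^KNC\,\|w-\overline{\chi_\tau}\|_*^2.$$

This proves the bounds. We choose $K_1$ first and then take $K_0$ large. ∎

The proof used the next two lemmas, together with Proposition 1.

**Lemma 1.** *Let $N^{-1/2}\le\epsilon\le1/K$. Suppose that for every $\delta$ there is a unimodular $\varphi(\delta)$ with $\|\tilde v_\delta-\varphi(\delta)v_\delta\|_*\le\epsilon$. Then Step 3 can be carried out in polynomial time. For some $\tau$, one of $z_\pm$ is within $K\epsilon$ of $z\chi_\tau$ and the other is within $K\epsilon$ of $-z\chi_\tau$, in the norm $\|\cdot\|_*$.*

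*Proof.* We have $v_\delta(\omega)v_{\delta'}(\omega+\delta)=v_{\delta+\delta'}(\omega)$. Hence $Q=e^{i\theta}\partial\varphi$, with $|\theta(\delta,\delta')|\le K\epsilon$ for all $\delta,\delta'$. The factors $\partial\varphi$ cancel in the fraction in Step 3, so its principal argument is

$$\theta(\delta,\delta')+\theta(\delta+\delta',\delta'')-\theta(\delta',\delta'')-\theta(\delta,\delta'+\delta'').$$

Let $\theta_1(\delta)=\operatorname{avg}_{\delta''}\theta(\delta,\delta'')$. Averaging over $\delta''$ gives the exact identity $Q'=\partial(\varphi e^{i\theta_1})$.

To solve $\partial\psi=Q'$, let $e_1,\dots,e_\nu$ be the standard generators of $\Gamma$. Set $\psi(0)=Q'(0,0)$, and let $\psi(e_i)$ be any $L$-th root of $\prod_{l=0}^{L-1}Q'(le_i,e_i)$. Extend by $\psi(\delta+e_i)=\psi(\delta)\psi(e_i)/Q'(\delta,e_i)$. The product telescopes to $(\varphi e^{i\theta_1})(e_i)^L$. Thus $\psi=\varphi e^{i\theta_1}\chi_\tau$ for some $\tau$.

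Put $z'=z\chi_\tau$. The last matrix in Step 3 is within $K\epsilon N$ of $z'z'^*$ in Frobenius norm. So $w$ is within $K\epsilon$ of a unimodular multiple of $z'$. Since $z'(\omega)z'(-\omega)=1$, the scaling of $w$ makes this multiple $\pm1+O(\epsilon)$. Finally, $z'\in\mathbb T$, and $-z'$ is within $2/\sqrt N$ of $\mathbb T$. ∎

**Lemma 2.** *With high probability, simultaneously for all $w\in\mathbb T$,*

$$\Big|J(w\cdot a)-C^{-2}\operatorname{avg}_{\omega,\omega'}|B(\omega,\omega')|^2\operatorname{Re}\,w(\omega)w(\omega')\overline{w(\omega+\omega')}\Big|\le\frac{\lambda^K}{\sqrt C}+\frac KN.$$

*Proof.* Set $T(\omega,\omega')=\sum_ju_j(\omega)u_j(\omega')\overline{u_j(\omega+\omega')}$. By stationarity,

$$\mathbb ET(\omega,\omega')=N^{-1/2}B(\omega,\omega')\,\mathbb 1_{\omega,\,\omega',\,\omega+\omega'\ne0}.\tag{6}$$

Without clipping, the score would be

$$C^{-2}N^{-3/2}\sum_{\omega,\omega'}\overline{B(\omega,\omega')}\,T(\omega,\omega')\,w(\omega)w(\omega')\overline{w(\omega+\omega')}.$$

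By (6), its mean is the stated main term up to $K/N$. Each entry being clipped is a centered $K$-Lipschitz function of $(x_0,\zeta)$. So clipping changes the mean by at most $Ke^{-\lambda^2/K}$.

The function $J$ is $K\lambda^2(NC)^{-1/2}$-Lipschitz. The group $\mathbb T$ has a $1/k$-net of cardinality $e^{KN\lambda}$ in the supremum norm. Gaussian concentration and a union bound give deviation at most $K\lambda^{5/2}/\sqrt C$ on this net. Passing to a general $w$ changes $w\cdot a$ by at most $\|u\|/k\le1$, and changes the main term by at most $K/k$. ∎

### 4.2 Concentration of the matrices $M_\delta$

Let $\mathbf 1\in\mathbb R^\Gamma$ be the all-ones vector.

**Proposition 1.** *Uniformly in $\delta\ne0$, we have $\big\|\widetilde M_\delta[a]-N^{-1}\mathbf 1\mathbf 1^\top\big\|\prec\epsilon_{\rm alg}$.*

The next two lemmas take the place of independence between channels.

**Lemma 3.** *Let $g$ denote an independent standard Gaussian array.*

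*(a) If $X$ is a $\Lambda$-Lipschitz image of a standard Gaussian vector, and $F$ is a polynomial map into a finite-dimensional normed space, then for $p\ge1$,*
$$\mathbb E\|F(X)-\mathbb EF(X)\|^p\le(\pi\Lambda/2)^p\,\mathbb E\|\mathrm dF(X)[g]\|^p.$$

*(b) For fixed $N\times N$ matrices $E_i$, and independent standard Gaussians or uniform signs $g_i$,*
$$\Big\|\sum_ig_iE_i\Big\|\prec\max\Big(\Big\|\sum_iE_iE_i^*\Big\|,\Big\|\sum_iE_i^*E_i\Big\|\Big)^{1/2}.$$

*(c) Put $g_j^\circ(\omega)=\hat g_j(\omega)\mathbb 1_{\omega\ne0}$. For fixed $N\times N$ matrices $F_j$,*
$$\Big\|\sum_j\operatorname{diag}(g_j^\circ)F_j\Big\|\prec\Big(\sum_j\|F_j\|^2\Big)^{1/2},\tag{7}$$
$$\Big\|\Big(\sum_jg_j^\circ(\omega+\omega')F_j(\omega,\omega')\Big)_{\omega,\omega'}\Big\|\prec\Big(N\sum_j\max_{\omega,\omega'}|F_j(\omega,\omega')|^2\Big)^{1/2}.\tag{8}$$
*These bounds also hold if $g_j^\circ$ is shifted or conjugated, or if the diagonal factor is on the right.*

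*Proof.* When $X$ is itself standard Gaussian, (a) is the Maurey–Pisier inequality [19, Theorem 2.2], which holds for locally Lipschitz $F$. Apply it to the composition. This gives $\mathrm dF(X)[Dg]$, where the Jacobian $D$ satisfies $DD^\top\preceq\Lambda^2I$. Conditionally on $D$, add to $Dg$ an independent Gaussian with covariance $\Lambda^2I-DD^\top$, and use Jensen's inequality.

Part (b) follows by integrating the tail bound $2Ne^{-t^2/(2v^2)}$ of [25, Theorem 1.5], where $v$ is the right side of (b).

For (c), the two sums in (b) are invariant under a unitary change of the index $i$. We may therefore compute them in Fourier coordinates. In (7), the coefficient matrices are the single rows of the $F_j$. The two sums are bounded by the diagonal part of $\sum_jF_jF_j^*$ and by $\sum_jF_j^*F_j$. In (8), each coefficient matrix is supported on one antidiagonal. Both sums are then diagonal, with entries at most $N\sum_j\max|F_j|^2$. ∎

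**Lemma 4.** *Let $H$ be $\rho$-local and $\Lambda$-Lipschitz, with any number of output channels. Write $\hat H=\widehat{H(x_0)}$. For $p\ge2$, the tensor $\operatorname{cum}(\hat H(\omega_1),\dots,\hat H(\omega_p))$ vanishes unless $\sum_i\omega_i=0$. Its Frobenius norm is at most*

$$p^{Kp}\Lambda^p\sqrt c\,N^{1-p/2},$$

*where $K$ depends only on $\nu$ and $\rho$. If at least one index is contracted with a unit vector, the factor $\sqrt c$ can be omitted.*

*Proof.* Let $X=H(x_0)$. Define the Appell tensors $\mathcal A_p$ by

$$\frac{e^{\langle v,X\rangle}}{\mathbb Ee^{\langle v,X\rangle}}=\sum_{p\ge0}\frac{\langle v^{\otimes p},\mathcal A_p(X)\rangle}{p!}.$$

Then $\mathbb E\mathcal A_p=0$ for $p\ge1$. For a symmetric tensor $S$ with slices $S_i$, we have $\partial_i\langle S,\mathcal A_p\rangle=p\langle S_i,\mathcal A_{p-1}\rangle$. The Gaussian Poincaré inequality gives $\operatorname{Var}F(X)\le\Lambda^2\mathbb E\|\nabla F(X)\|^2$. By induction,

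$$\mathbb E\langle S,\mathcal A_p\rangle^2\le(p!)^2\Lambda^{2p}\|S\|_F^2.$$

For a scalar variable $Y_0$, the generating function gives $\operatorname{cum}(Y_0,X,\dots,X)=\mathbb E[Y_0\mathcal A_{p-1}]$, with $p-1$ copies of $X$. By Cauchy–Schwarz and duality,

$$\|\operatorname{cum}(Y_0,X,\dots,X)\|_F^2\le((p-1)!)^2\Lambda^{2p-2}\operatorname{Var}Y_0.$$

If $Y_0=w^\top X(0)$ with $\|w\|=1$, then $\operatorname{Var}Y_0\le\Lambda^2$. Also, the Jacobian of $X(0)$ has rank at most $c(2\rho+1)^\nu$. The Poincaré inequality therefore gives $\sum_j\operatorname{Var}X_j(0)\le K\Lambda^2c$. These estimates bound $\operatorname{cum}(X(0),X(t_2),\dots,X(t_p))$, with and without contraction.

By locality, this cumulant vanishes unless the sites are connected by steps of length at most $2\rho$. At most $(4\rho p+1)^{\nu p}$ tuples qualify. In the Fourier transform, the sum over a common translation of the sites contributes $N\mathbb 1_{\sum\omega_i=0}$, and the normalization contributes $N^{-p/2}$. ∎

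*Proof of Proposition 1.* Let $\Theta=\sqrt C+C/\sqrt N$. Differentiating a polynomial in $u,\bar u$ in the direction $g$ replaces one factor at a time by the corresponding $g^\circ$ or $\overline{g^\circ}$. We apply Lemma 3(a) to $X=a$, and then Lemma 3(c) conditionally on $a$.

**Preliminary bounds.** The derivative of $T(\omega,\omega')$ is conditionally Gaussian with variance $\prec C$. Together with (6), this gives $T(\omega,\omega')\prec\Theta$.

Likewise, $\sum_\omega P_{jl}(\omega)\chi_t(\omega)$ is centered, and its derivative has conditional variance $\prec N$. Let $\mathcal P_{jl}$ be the matrix $(P_{jl}(\omega+\omega'))_{\omega,\omega'}$. It is circulant after permuting columns, so

$$\|\mathcal P_{jl}\|=\max_t\Big|\sum_\omega P_{jl}(\omega)\chi_t(\omega)\Big|\prec\sqrt N.$$

**First round.** Define

$$F_j(\omega,\omega')=\sum_lP_{jl}(\omega+\omega')\,\overline{u_l(\omega+\delta)u_l(\omega'-\delta)}.$$

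If $\omega+\omega'\ne0$, this has mean zero by stationarity. If $\omega+\omega'=0$, it vanishes identically. Its derivative has four terms.

- Differentiating the factor $\bar u_j$ in $P_{jl}$ gives $\overline{g_j^\circ(\omega+\omega')\,T(\omega+\delta,\omega'-\delta)}$. By (8), this matrix has norm $\prec\sqrt N\Theta$.
- Differentiating the factor $u_l$ in $P_{jl}$ gives norm $\prec\sqrt{NC}$, again by (8).
- The other two terms are sums over $l$ of $\mathcal P_{jl}$, multiplied on one side by a diagonal Gaussian factor and on the other by a diagonal matrix of norm $\prec1$. By (7), they have norm $\prec\sqrt{NC}$.

Hence $\|F_j\|\prec\sqrt N\Theta$. The same argument applies to $F_l'(\omega,\omega')=\sum_ju_j(\omega)u_j(\omega')P_{jl}(\omega+\omega')$.

**Second round.** The derivative of $M_\delta$ has six terms. Four have the form $\sum_j\operatorname{diag}(g_j^\circ)F_j\operatorname{diag}(u_j)$, up to exchanging sides, shifting, conjugating, or replacing $F$ by $F'$. We bound these by (7). The other two come from $P_{jl}$. They have the form (8), where each coefficient is a product of two entries of $u$ and one entry of $T$, up to conjugation. All six have norm $\prec\sqrt{NC}\,\Theta$. Therefore

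$$\|M_\delta-\mathbb EM_\delta\|\prec C\sqrt N+C^{3/2}.\tag{9}$$

**The mean.** Since $\overline{u(\omega)}=u(-\omega)$, the six frequencies in $M_\delta(\omega,\omega')$ are

$$\omega,\quad\omega',\quad-\omega-\omega',\quad-\omega-\delta,\quad-\omega'+\delta,\quad\omega+\omega'.$$

Number them $1,\dots,6$. As $\delta\ne0$, the only nonempty proper subsets whose sum vanishes identically in $(\omega,\omega')$ are $123$, $456$, $36$ and $1245$. The sum over any other nonempty proper subset is either $\pm\delta$, or a nonconstant affine function with coefficients in $\{0,\pm1,\pm2\}$. So one of these other sums vanishes for at most $KN$ pairs $(\omega,\omega')$. Call these pairs exceptional.

For a nonexceptional pair, the moment–cumulant formula leaves the partitions $123|456$, $36|1245$ and $123456$. Subtracting $R_{jl}$ cancels the second. The first gives

$$\mathcal B(\omega,\omega'):=N^{-1}B(\omega,\omega')\overline{B(\omega+\delta,\omega'-\delta)}.$$

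The third is a sum of $C^2$ entries of a sixth cumulant tensor, to which $\zeta$ does not contribute. By Lemma 4 and Cauchy–Schwarz, it is at most $KC^{3/2}N^{-2}$.

For an exceptional pair, $T\prec\Theta$ and $\|R\|\le K$ give $|\mathbb EM_\delta-\mathcal B|\le\lambda^K\Theta^2$. Altogether,

$$\|\mathbb EM_\delta-\mathcal B\|_F\le\lambda^K\sqrt N\,\Theta^2+KC^{3/2}/N.$$

Combining this with (9) and $c^{-1/2}\le\epsilon_{\rm alg}$, we obtain $\|M_\delta-\mathcal B\|\prec C^2\epsilon_{\rm alg}$.

**Normalization.** By the SLC, $C/B$ extends to a smooth function on the continuous $2\nu$-torus, whose derivatives of order at most $2\nu+1$ are bounded by $K$. Its Fourier coefficients thus have absolute sum at most $K$. Entrywise multiplication by $\chi_t(\omega)\chi_{t'}(\omega')$ preserves the spectral norm. So each of the two entrywise divisions defining $\widetilde M_\delta$ multiplies spectral norms by at most $K/C$. These divisions send $\mathcal B$ to $N^{-1}\mathbf 1\mathbf 1^\top$. ∎

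### 4.3 Gaussian weights satisfy the ALP and the SLC

Here the hypotheses of Theorem 2 hold, with $c\ge\lambda^{K_0}$.

**Proposition 2.** *With high probability, $(V,\Omega)$ satisfies the ALP.*

*Proof.* We use the following theorem [6, Theorem 1.2]. Given $m_0\ge KC$ independent standard complex Gaussian measurement vectors in $\mathbb C^C$, trace minimization recovers $ww^*$ uniquely for all $w\in\mathbb C^C$, except with probability $Ke^{-m_0/K}$. Our filters are real, so we need a change of measure.

Fix $\omega$ and let $m_0=K_2C$. The columns $(A_j(\xi))_{\xi\in\Omega,\,\xi\equiv\omega}$, for $j=1,\dots,C$, are independent centered Gaussian vectors. Summing geometric series gives

$$\mathbb EA_j(\xi)\overline{A_j(\xi')}=\mathbb 1_{\xi=\xi'},\qquad|\mathbb EA_j(\xi)A_j(\xi')|\le\big(\sqrt2/(2s)\big)^\nu.$$

The second bound holds because every coordinate of $(\xi+\xi')/(sL)$ lies in $[1/4,3/4]$. So the pseudo-covariance matrix $\Pi$ of a column satisfies $\|\Pi\|_F\le m_0s^{-\nu}\le1/4$ if $K_0$ is large.

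Relative to a standard complex Gaussian, the real covariance of a column has eigenvalues $1\pm s_i$, where the $s_i$ are the singular values of $\Pi$. The density ratio therefore has second moment $\prod_i(1-s_i^2)^{-1}\le e$. By Cauchy–Schwarz, the failure probability for our $C$ columns is at most $e^{C/2}(Ke^{-m_0/K})^{1/2}$. This is at most $e^{-C}$ for large $K_2$. Take a union bound over $\omega$.

Finally, $\|V\|$ is the maximum over $\omega$ of the norm of the $s^\nu\times C$ matrix with entries

$$\sum_{t\in\{0,1\}^\nu}V_j(p+st)\overline{\chi_t(\omega)},\qquad p\in\{0,\dots,s-1\}^\nu.$$

Its real and imaginary parts are each i.i.d. Gaussian matrices, and their entry variances sum to $s^{-\nu}$. The standard Gaussian norm bound gives norm at most $2\sqrt2$, except with probability $2e^{-s^\nu/8}$. ∎

Write $h=h^d$ for the last preactivation.

**Proposition 3.** *There are constants $\sigma_0\ge0$ and $\sigma_1>0$ for which the following holds. Set $F_t=\sigma_0g_*+\sigma_1g_t$, with independent standard Gaussians $g_*,g_t$. With high probability over the weights, $|\mathbb E_xh_j(t)|\le\lambda^K$ for all $j,t$, and*

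$$\Big|\operatorname{avg}_j\mathbb E_x\prod_{l=1}^3\phi_l(h_j(t_l))-\mathbb E\prod_{l=1}^3\phi_l(F_{t_l})\Big|\le\lambda^Kc^{-1/K}\tag{10}$$

*for all sites $t_l$ and all $\phi_l\in\{1,\operatorname{relu}(\cdot),\operatorname{relu}(-\cdot)\}$. Moreover, $H$ satisfies the SLC with constants that depend only on the fixed parameters.*

*Proof.* Let $F^1$ be white noise on $\Gamma$. Let $F^{i+1}$ be the centered Gaussian field with covariance $\mathbb E\operatorname{relu}(F^i_t)\operatorname{relu}(F^i_{t'})$. By induction, this covariance has one value on the diagonal and one strictly smaller nonnegative value off it. So $F=F^d$ has the stated form.

Work first under the joint law of the weights and $x$. We claim that at each layer $i$, the channel average of $\prod_l\phi_l(h^i_j(t_l))$ differs from $\mathbb E\prod_l\phi_l(F^i_{t_l})$ by $\prec c^{-1/K}$.

Given the earlier layers, the channels $h^i_j$ are i.i.d. centered Gaussian fields. Their covariance is an average, over kernel offsets, of channel averages of products from the preceding layer. It is thus within $\prec c^{-1/K}$ of the covariance of $F^i$, entrywise. For $i>1$ this is the induction hypothesis, and for $i=1$ it follows from the independence of the latent channels.

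The channel average at layer $i$ differs from its conditional mean by $\prec c^{-1/2}$. To compare the conditional mean with its limit, couple the two Gaussian triples through the square roots of their covariances, and use $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}$. This halves the exponent and proves the claim. Also $h_j(t)\prec1$. Jensen's inequality in $x$ and a union bound give (10) and the bound on the means.

By locality and stationarity, a product of expectations in $x$ equals a single expectation at widely separated sites. For $F$, the same expression equals the mean of a product of conditional expectations given $g_*$. So (10) also applies to centered moments of order at most three, with centering for $F$ done conditionally on $g_*$. In particular,

$$\beta(t,t')/C=\kappa_*\mathbb 1_{t=t'=0}+O(\lambda^Kc^{-1/K}),$$

where $\kappa_*$ is the mean of the conditional third central moment of $\operatorname{relu}(F_0)$.

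We check that $\kappa_*>0$. For a standard Gaussian $g$, let $I_r(\mu)=\mathbb E\operatorname{relu}(\mu+g)^r$ and $I_0(\mu)=\mathbb P(\mu+g>0)$. The third central moment $I_3-3I_1I_2+2I_1^3$ tends to zero as $\mu\to\pm\infty$. Since $I_r'=rI_{r-1}$, its derivative is $3(1-I_0)(I_2-2I_1^2)$. By Cauchy–Schwarz,

$$(I_2/I_1^2)'=2(I_1^2-I_0I_2)/I_1^3<0.$$

So the third central moment first increases strictly and then decreases strictly. It is therefore positive for every $\mu$.

Finally, $H$ is nonnegative and $d\rho_0$-local. With high probability all $\|W_{i,t'}\|\le K$, so $H$ is $K$-Lipschitz. The SLC holds with $\kappa=\kappa_*/2$. ∎

### 4.4 Exactness of the linear program

Let $\sigma=0$ and $c\ge\sqrt N$. Fix hidden weights that satisfy Proposition 3. The error in (10) is now at most $N^{-1/K}$. Let $\mathbf e\in\mathbb R^\Gamma$ be the unit impulse at $0$.

**Proposition 4.** *With high probability, every $w\in\mathbb R^\Gamma$ with $w*a\ge0$ satisfies*

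$$\|w-w(0)\mathbf e\|\le\lambda^K\sum_{t\ne0}w(t).$$

*Proof.* Put $a^-=\operatorname{relu}(-h)$ and $\mathring a=a-\mathbb Ea$. Let $\langle\cdot\rangle$ denote the average over channels and sites, with products taken entrywise. The pair $(a,a^-)$ is a $K$-Lipschitz function of $x_0$, and its entries are $\prec1$. We prove three estimates. Each holds with high probability, simultaneously for all unit vectors $\eta\in\mathbb R^\Gamma$ with $\eta(0)=0$. Write $S=\sum_t\eta(t)$.

**First moment.** Let $\vartheta(t)=\langle a^-\,a(\cdot-t)\rangle$. Lemma 3(a) gives $\vartheta(t)-\mathbb E\vartheta(t)\prec(NC)^{-1/2}$, so $\|\vartheta-\mathbb E\vartheta\|\prec C^{-1/2}$. By locality, $\mathbb E\vartheta(t)$ equals a single number $\vartheta_\infty$ at all but $K$ sites. By (10), $1/K\le\vartheta_\infty\le K$, and $\mathbb E\vartheta(t)$ is within $N^{-1/K}$ of $\vartheta_\infty$ at the remaining nonzero sites. Thus

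$$\big|\langle a^-(\eta*a)\rangle-\vartheta_\infty S\big|\le N^{-1/K}.\tag{11}$$

**Second moment.** Let $\mathcal C_j$ be the matrix of convolution with $\mathring a_j$. Its norm is $\prec\sqrt N$. We have

$$\langle a^-(\eta*\mathring a)^2\rangle=\eta^\top\Xi\eta,\qquad\Xi=\frac1{NC}\sum_j\mathcal C_j^\top\operatorname{diag}(a_j^-)\,\mathcal C_j.$$

The derivative of $\Xi$ in a Gaussian direction is a sum of $C$ conditionally independent, symmetrically distributed matrices, each of norm $\prec1/C$. Inserting random signs, Lemma 3(a,b) gives $\|\Xi-\mathbb E\Xi\|\prec C^{-1/2}$.

By locality, $\mathbb E\Xi(t,t')=0$ when $t$ and $t'$ are more than $4\rho$ apart. For $t,t'\ne0$, (10) shows that $\mathbb E\Xi(t,t')$ is within $N^{-1/K}$ of $v_*\mathbb 1_{t=t'}$, where

$$v_*=\mathbb E\big[\operatorname{relu}(-F_0)\operatorname{Var}(\operatorname{relu}(F_t)\mid g_*)\big]>0.$$

Since $\mathbb E\Xi$ has at most $K$ nonzero entries per row,

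$$\langle a^-(\eta*\mathring a)^2\rangle\ge v_*/2.\tag{12}$$

**Tails.** We claim that

$$\eta*\mathring a=U_1+U_2,\qquad\|U_1\|_\infty\le\lambda^K,\qquad\langle U_2^2\rangle\le\lambda^K/C.\tag{13}$$

For $0\le i\le\log_4N$, let $\mathcal E_i$ be the set of real filters of norm at most one whose transfer function $\sqrt N\hat\eta$ has at most $N4^{-i}$ nonzero values, all of modulus at most $2^{i+1}$. Splitting the frequencies by the size of the transfer function writes any unit $\eta$ as a sum with one term from each $\mathcal E_i$.

Fix $\eta\in\mathcal E_i$, and consider the Euclidean distance from $\eta*\mathring a$ to the cube $[-\lambda,\lambda]^{C\times\Gamma}$. Its mean is at most one, because each entry of $\eta*\mathring a$ is centered and $K$-Lipschitz in $x_0$. The distance itself is $K2^i$-Lipschitz in $x_0$.

In the supremum norm of the transfer function, $\mathcal E_i$ has a $1/k$-net of cardinality $\exp(K\lambda N4^{-i})$. By Gaussian concentration, the distance is at most $K\sqrt{N\lambda}$ throughout this net. Leaving the net costs at most $\|\mathring a\|/k\le1$. Summing over $i$ proves (13).

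**Conclusion.** Suppose that $w*a\ge0$ and $\eta=w-w(0)\mathbf e\ne0$. Rescale so that $\|\eta\|=1$. Since $a^-a=0$ entrywise, we have $a^-(\eta*a)=a^-(w*a)\ge0$. Put $U=\eta*\mathring a=\eta*a-S\,\mathbb Ea$. By (11),

$$\langle a^-|U|\rangle\le\lambda^K|S|+N^{-1/K}.$$

Now (12), (13) and Cauchy–Schwarz give

$$v_*/2\le\langle a^-UU_1\rangle+\langle a^-UU_2\rangle\le\lambda^K\big(|S|+N^{-1/K}+C^{-1/2}\big).$$

So $|S|\ge\lambda^{-K}$. By (11), $\vartheta_\infty S\ge-N^{-1/K}$, and hence $S\ge\lambda^{-K}$. ∎

*Proof of Theorem 2.* Propositions 2 and 3 and Theorem 3 give the error bounds for $V\tilde a$. It remains to prove exactness when $\sigma=0$.

By the proof of Theorem 3(a), $\tilde a(\cdot+\tau)=g*a$ for a filter $g$ whose transfer function lies in $\mathbb T$, with $\|g-\mathbf e\|\le\lambda^K\epsilon_{\rm alg}$. Substitute $w=\ell*g$ in (4). Convolution with $g$ is orthogonal, and $\sum_tg(t)=1$. So the program becomes

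$$\max\ w^\top g\quad\text{subject to}\quad\sum_tw(t)=1,\quad w*a\ge0.$$

The impulse $\mathbf e$ is feasible. For any feasible $w$, put $S=1-w(0)$. Proposition 4 gives $S\ge0$ and $\|w-\mathbf e\|\le\lambda^KS$. If $K_0$ is large, then

$$(w-\mathbf e)^\top g=-S+(w-\mathbf e)^\top(g-\mathbf e)\le-S+\lambda^K\epsilon_{\rm alg}S\le-S/2.$$

So $\mathbf e$ is the unique maximizer, and $\ell*\tilde a=a(\cdot-\tau)$. ∎

### 4.5 Full Proof of Theorem 4

*Proof.* Rescale so that $\Lambda=1$. By (3), $f$ is a $\mathbb T$-invariant polynomial in $a$, of degree at most $D=2N^\gamma$. We use nothing else about $f$.

Let $z$ be an independent Haar-distributed element of $\mathbb T$, and put $X=z\cdot H(x_0)$. Since $z$ acts orthogonally, $(f(a),Y)$ has the same law as $(f(X+\sigma\zeta),Y)$.

**Reduction to a power series.** This step is the argument of [22]. Define the formal power series

$$\Psi(v)=\frac{\mathbb E[Ye^{\langle v,X\rangle}]}{\mathbb E[e^{\langle v,X\rangle}]},$$

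and let $\Psi_r$ be its homogeneous part of degree $r$. For a polynomial $F=\sum_{\mathbf n}F_{\mathbf n}v^{\mathbf n}$, set $|||F|||^2=\sum_{\mathbf n}\mathbf n!\,|F_{\mathbf n}|^2$. This norm is invariant under unitary changes of variables. For any tensor $S$ of order $r$, it satisfies $|||\langle S,v^{\otimes r}\rangle|||^2\le r!\,\|S\|_F^2$.

Take $F(v)=\mathbb E\bar f(X+\sigma\zeta+v)$. The operator $e^{\langle\nabla,X\rangle}$ translates polynomials by $X$, so

$$\mathbb E[Y\bar f]=(\Psi(\nabla)F)(0)=\sum_{\mathbf n}\mathbf n!\,\Psi_{\mathbf n}F_{\mathbf n}.$$

Jensen's inequality in $X$, followed by the Hermite expansion in $\zeta$, gives $\mathbb E|f|^2\ge\sum_{\mathbf n}\sigma^{2|\mathbf n|}\mathbf n!\,|F_{\mathbf n}|^2$. By Cauchy–Schwarz and completing the square,

$$\mathbb E|f-Y|^2\ge\mathbb E|Y|^2-\sum_{r\le D}\sigma^{-2r}|||\Psi_r|||^2.\tag{14}$$

**Expansion into diagrams.** Write

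$$\mathcal L=\langle v,X\rangle=\sum_\omega z(\omega)\,\hat v(-\omega)^\top\hat H(\omega).$$

Conditionally on $z$, the moment–cumulant formula gives $\mathbb E_xe^{\mathcal L}=e^{\mathcal K}$ and $\mathbb E_x[Ye^{\mathcal L}]=\mathcal Qe^{\mathcal K}$, where

$$\mathcal K=\sum_{p\ge1}\frac{\operatorname{cum}_x(\mathcal L^{[p]})}{p!},\qquad\mathcal Q=\sum_\pi\prod_{I\in\pi}\sum_{p\ge0}\frac{\operatorname{cum}_x\big((Y_i)_{i\in I},\mathcal L^{[p]}\big)}{p!}.$$

Here $\pi$ ranges over the partitions of $\{1,\dots,q\}$, and $[p]$ indicates $p$ repeated arguments. Consequently,

$$\Psi=\frac{\mathbb E_z[\mathcal Qe^{\mathcal K}]}{\mathbb E_z[e^{\mathcal K}]}=\sum_{U\ge0}\frac1{U!}\operatorname{cum}_z\big(\mathcal Q,\mathcal K^{[U]}\big).$$

Expand this multilinearly, and regard each $x$-cumulant as a vertex. There are $|\pi|$ *marked* vertices from $\mathcal Q$ and $U$ *unmarked* vertices from $\mathcal K$. Each occurrence of $\mathcal L$ is a *leg*. A *shape* specifies $\pi$, $U$ and the number of legs at each vertex. It contributes to $\Psi_r$ when it has $r$ legs in total. A *labelling* assigns a frequency to each leg.

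The coefficient of a labelling is a tensor product of cumulants of $\hat H$, times a scalar. Up to inverse factorials, the scalar is a joint cumulant of $U+1$ unimodular monomials in $z$. Its modulus is at most $(U+1)^{U+1}$. The coefficient vanishes unless all of the following hold.

1. At each vertex the frequencies sum to zero, where a marked vertex $I$ also counts $(\omega_i)_{i\in I}$. This follows from stationarity.
2. Each unmarked vertex has at least three legs with nonzero labels. Otherwise, by condition 1, its monomial in $z$ is constant, and the $z$-cumulant vanishes.
3. The legs with nonzero labels can be matched in pairs with opposite labels. Otherwise the product of all the monomials is a nontrivial character of $\mathbb T$, and invariance of Haar measure forces the cumulant to vanish.
4. Every nonempty set of unmarked vertices shares a nonzero label, up to sign, with the remaining vertices. Otherwise the arguments of the $z$-cumulant split into two independent groups.

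**Counting labellings.** Fix a shape with $r$ legs. Choose the zero legs and a matching of the others, in at most $(r+1)^r$ ways. This gives a multigraph with at most $r/2$ edges.

Summing condition 1 over a connected component shows that the $\omega_i$ in that component sum to zero. By primitivity, all marked vertices lie in one component. If a component has $n_V$ vertices and $n_E$ edges, the labels off a spanning tree determine the rest. So it has at most $N^{n_E-n_V+1}$ labellings.

By condition 4, we can order the components, starting with the marked one, so that each later component has an edge that repeats an earlier label up to sign. This edge is not a bridge: summing condition 1 over one side of a bridge would make its label zero. Choose a spanning tree that avoids it. Given the earlier labels, the component then has at most $rN^{n_E-n_V}$ labellings.

There are at most $(r+1)^r$ choices for the ordered list of these edges. So the number of contributing labellings is at most

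$$(r+1)^{3r}N^{r/2-|\pi|-U+1}.\tag{15}$$

**Summation.** Every contributing vertex is a cumulant of order at least two, since $\omega_i\ne0$. The orders sum to $r+q$, and each marked vertex has an index contracted with a unit vector. By Lemma 4, the squared Frobenius norm of one coefficient is at most

$$(r+2)^{K(r+1)}\,c^U\,N^{2(|\pi|+U)-r-q}.$$

Different labellings occupy disjoint blocks of a tensor in the variables $\hat v$. By (15), the squared norm $|||\cdot|||^2$ of the contribution of one shape is at most

$$(r+2)^{K(r+1)}\Big(\frac c{\sqrt N}\Big)^UN^{|\pi|-q+1-r'/2},\qquad r'=r-3U.\tag{16}$$

Each singleton block of $\pi$ needs at least one leg. So, by condition 2, $r'$ is at least the number of singleton blocks. If $|\pi|=q$, then $r'\ge3$. If $|\pi|=q-1$, then $r'\ge1$. If $|\pi|\le q-2$, then $r'\ge0$. In all three cases,

$$|\pi|-q+1-\frac{r'}2\le-\frac14-\frac{r'}{12}.$$

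Since $c/\sqrt N\le N^{-\epsilon}$ and $\epsilon\le1/4$, the quantity (16) is at most $(r+2)^{K(r+1)}N^{-1/4-\epsilon r/4}$.

If $H(x_0)$ has a symmetric law, its odd cumulants vanish, and every unmarked vertex has at least four legs. Then (16) holds with $r'=r-4U$ and with $c/N$ in place of $c/\sqrt N$. We obtain the same bound for $c\le N^{1-\epsilon}$.

Since $U\le r/3$, at most $(r+2)^{K(r+1)}$ shapes contribute to $\Psi_r$. By the triangle inequality,

$$\sum_{r\le D}\sigma^{-2r}|||\Psi_r|||^2\le N^{-1/4}\Big(K+\sum_{r\ge1}\big[(4N^\gamma)^KN^{2\gamma-\epsilon/4}\big]^r\Big)\le KN^{-1/4},$$

provided that $\gamma$ is a sufficiently small multiple of $\epsilon$. Substituting this into (14) completes the proof. ∎
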